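# Keeping ADMM on the Diffusion Path: Plug-and-Play Recovery with Arbitrary Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned denoiser is reliable only on signals corrupted by Gaussian noise, and the inputs that plug-and-play ADMM gives it are not of that form. We remove this mismatch for inverse problems, linear or nonlinear, whose forward operator is randomly oriented. We construct a corrected ADMM whose iterates stay within a **dimension-free** distance of a forward diffusion started at the unknown signal, although the noise has norm of order $\sqrt d$. The denoiser and the data step may be **arbitrary measurable maps**. As a consequence, a dimension-free number of denoiser calls attains the error predicted by state evolution, computed from the Gaussian denoising error alone. Linear problems, with any singular values, need no extra data. Nonlinear problems use an arbitrarily weak calibration signal. For entrywise measurements and a nondegenerate fixed point, we also prove that this error is worst-case optimal among all algorithms making subexponentially many denoiser calls.

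## 1 Introduction

Plug-and-play (PnP) methods solve an inverse problem by alternating a data step with a denoiser (Chan et al., 2017; Ryu et al., 2019). Diffusion models supply very accurate denoisers, but their training controls them only on inputs $x+\sigma n$ with $n$ standard Gaussian.

**Challenges.** Shrestha and Fu (2026) call the resulting difficulty *manifold mismatch* and stress the part played by the dual variable of ADMM. Their AC-DC denoiser adds noise (auto-correction, AC) and then runs Langevin dynamics (directional correction, DC). They analyze its stability under a globally smooth log-density. They do not prove that its inputs reach the training distribution, and they leave recovery guarantees and adaptive noise schedules open.

The obstacle is one of scale. A shift of Euclidean length $C\sigma$, with $C$ a large constant, already makes two Gaussian laws nearly singular. An input whose mismatch per pixel tends to zero can therefore still lie where the denoiser was never trained.

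**Contributions.** We address these questions for randomly oriented operators.

▶ *Removal of the mismatch.* We replace the Langevin correction by a refit in the span of past outputs. The ADMM iterates then follow a forward diffusion up to $O(1)$ in Euclidean norm. Sets that are rare in training are rarely queried (Theorem 1).

▶ *Recovery without regularity.* The reconstruction error is bounded by a scalar fixed point that depends only on Gaussian denoising errors (Theorem 2, Corollary 1). We assume no continuity, convexity or Jacobian bound. Penalties and noise levels are set automatically.

▶ *Optimality.* Passing a nondegenerate fixed point takes exponentially many denoiser calls in the worst case (Theorem 3).

**Notation.** Norms are Euclidean. The symbols $n,n_i$ denote independent $\mathcal N(0,I_d)$ vectors. We index noise by its precision $s=1/\sigma^2$. At $s=0$, the input $x+s^{-1/2}n$ is read as $0$.

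## 2 Background

**Inverse Problems.** The signal $x\in\mathbb R^d$ is fixed, in units such that $d/2\le\|x\|^2\le2d$.

**Assumption 1 (Random orientation).** The known matrix $V$ is Haar distributed on $O(d)$. The law of the data $y$ given $V$ depends on $V$ only through $Vx$.

This includes $y=\mathcal A(Vx)+\text{noise}$ for any map $\mathcal A$. In particular, it includes Gaussian matrices and right-rotationally invariant matrices with any spectrum.

**Black-Box Steps.** The denoiser is a measurable map $D_1(v,s)$. The data step is
$$D_2(v,s)=V^{\top}F(Vv,s,y),$$
with $F$ measurable. A proximal step on the data loss has this form. Both $D_1$ and $F$ are chosen independently of $V$, and both may use fresh randomness in each call. We write $V_1=I$ and $V_2=V$.

**Calibration.** The algorithm must estimate a few inner products with $x$.

**Assumption 2 (Pilot).** We have $p\in\mathbb R^d$ and $q\in\mathbb R$ such that, conditionally on $(V,y)$, for every unit vector $w$ and $a>0$,
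$$\Pr\big(|\langle w,p-x\rangle|>\tau a\big)\le4e^{-a^2},\qquad \mathbb E\,(q-\|x\|^2)^2\le\tau^2d .$$

The constant $\tau$ can be arbitrarily large. An example is $p=x+\kappa^{-1/2}n$ and $q=\|p\|^2-d/\kappa$, for any fixed $\kappa>0$. For linear problems we will extract a pilot from the measurements themselves.

## 3 Proposed Approach

Fix $\varepsilon\in(0,1/4]$, a number $N$ of calls per step, and a finite set $\mathcal S\subset(0,\infty)$ of trained noise levels. Put
$$\ell(s)=\max\{\ell\in\mathcal S\cup\{0\}:(1+\varepsilon)\ell\le s\},\qquad T=1+\Big\lceil\frac{\log(3/\varepsilon)}{\log(1+\varepsilon)}\Big\rceil .$$

**Algorithm 1 (Corrected ADMM).** Start from $z=h_1=h_2=0$, $s_1=s_2=0$ and $Q_0=\sqrt d\,\lfloor q/\sqrt d\rfloor$. If $Q_0\le\varepsilon d$, return $0$. Otherwise set $\gamma_0=d/Q_0$.

For $t=1,\dots,T$, let $k$ alternate between $2$ and $1$, let $k'=3-k$, and let $\ell=\ell(s_k)$.

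1. **Auto-correction.** For $i\le N$, set $v_i=h_k/s_k+(1/\ell-1/s_k)^{1/2}n_i$. If $\ell=0$, set $v_i=0$.
2. **Denoising or data step.** Let $b_i$ be the normalized component of $D_k(v_i,\ell)$ orthogonal to $w_1,\dots,w_{t-1}$. If this component is zero, use a fresh Gaussian vector in place of $D_k(v_i,\ell)$.
3. **Directional correction.** Let $w_t$ be the $b_i$ maximizing $|\langle b_i,p\rangle|+U_i$, with $U_i$ independent and uniform on $[0,d^{1/4}]$. Set
$$c_t=\lfloor\langle w_t,p\rangle\rfloor,\qquad z\leftarrow z+c_tw_t,\qquad Q_t=Q_{t-1}-c_t^2 .$$
If $Q_t\le\varepsilon d$, stop and return $z$.
4. **Dual and penalty update.** Set
$$\gamma_t=d/Q_t,\qquad h_{k'}\leftarrow\gamma_tz-h_k,\qquad s_{k'}\leftarrow\gamma_t-\gamma_0-s_k .$$

After step $T$, return $z$.

**Relation to ADMM.** Put $\rho_1=s_1$, $\rho_2=\gamma_0+s_2$ and $u=h_1-\rho_1z$. Then $h_1/\rho_1=z+u/\rho_1$ and $h_2/\rho_2=z-u/\rho_2$. A denoising step adds $\rho_1(z_{\rm old}-z_{\rm new})$ to $u$, and a data step adds $\rho_2(z_{\rm new}-z_{\rm old})$. These are the dual updates of symmetric ADMM with two penalties.

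**Why It Works.** The correction makes $z$ the projection of $x$ onto the span of the $w_j$, up to $O(1)$, and $Q_t$ estimates its squared error. Suppose one block raises the precision $\gamma$ by $\Delta$. Viewed in the coordinates of the other block, the new direction has a component along the remaining error and a uniformly random component. The dual update weights these so that the other block receives
$$\Delta x+\sqrt\Delta\,n+O(1).$$
This is a fresh Gaussian observation of $x$ with precision exactly $\Delta$. The calculation does not depend on how the direction was found.

## 4 Recovery Analysis

In Theorems 1 and 2, Assumptions 1 and 2 hold and probabilities are conditional on $(Vx,y)$. No constant depends on $x$, $D_1$, $F$ or the forward operator.

### 4.1 Removal of the Manifold Mismatch

**Theorem 1.** Let $\beta\in(0,1)$. There are $K=K(\varepsilon,\beta,\tau,\mathcal S)$ and $d_0=d_0(\varepsilon,\beta,\tau,\mathcal S,N)$ such that the following hold for $d\ge d_0$ and $k\in\{1,2\}$.

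(a) (**Diffusion path**) On an extended probability space there are at most $K$ standard Brownian motions in $\mathbb R^d$ with the following property. With probability at least $1-\beta$, one of them, $W$, satisfies
$$\big\|V_kh_k/s_k-\big(V_kx+W(1/s_k)\big)\big\|\le K$$
at every step that calls $D_k$ with $\ell>0$.

(b) (**Rare sets stay rare**) For every $\ell\in\mathcal S$ and every Borel set $E$,
$$\Pr\big(V_kv\in E\text{ for some query }v\text{ to }D_k(\cdot,\ell)\big)\le\beta+KN\sqrt{\Pr(V_kx+\ell^{-1/2}n\in E)} .$$

The proof is in Appendix B.

### 4.2 Recovery Error

**Theorem 2.** Let $\beta\in(0,1)$ and $\pi\in(0,1]$. Suppose that numbers $e_k(\ell)$ satisfy
$$\Pr\big(\|D_k(x+\ell^{-1/2}n,\ell)-x\|^2\le d\,e_k(\ell)\big)\ge\pi\qquad(k=1,2;\ \ell\in\mathcal S\cup\{0\}). \tag{1}$$
Define, with $\inf\emptyset=\infty$,
$$\Gamma_\varepsilon=\inf\Big\{\gamma=\frac d{\|x\|^2}+s_1+s_2:\ s_k\ge0,\ \ (1+2\varepsilon)\,\gamma\,e_k(\ell(s_k))\ge1\ \text{ for }k=1,2\Big\}.$$
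There is $N_0=N_0(\varepsilon,\beta,\tau,\mathcal S,\pi)$ such that, for $N\ge N_0$ and $d\ge d_0(\varepsilon,\beta,\tau,\mathcal S,N)$, the output satisfies
$$\frac1d\|z-x\|^2\le\frac1{\Gamma_\varepsilon}+2\varepsilon$$
with probability at least $1-\beta$. If $1-\pi$ is below a positive constant depending on $(\varepsilon,\beta,\tau,\mathcal S)$, then $N=1$ suffices.

The proof is in Appendix C. By Markov's inequality, (1) always holds with $\pi=\varepsilon/(1+\varepsilon)$ when $e_k$ is $1+\varepsilon$ times the mean squared error per coordinate. The theorem therefore applies to every denoiser.

We now make the bound explicit as $d\to\infty$. Let $(x,D_1)$ be independent of $V$, with $\|x\|^2/d\to1$ in probability. We say that it has *error curve* $\bar e_1$, a continuous function, if for every $s\ge0$,
$$\tfrac1d\,\mathbb E\big[\|D_1(x+s^{-1/2}n,s)-x\|^2\,\big|\,x,D_1\big]\le\bar e_1(s)+o_P(1).$$
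A learned denoiser whose mean squared distance from the posterior mean is $o(d)$ inherits any error curve of the posterior mean.

Call the measurements *entrywise* if the $y_i$ come from independent channels applied to the coordinates $(Vx)_i$. Clipping, quantization and magnitudes are examples. Let $m_i(s)$ be the minimum mean squared error of $G\sim\mathcal N(0,1)$, given the output of channel $i$ and a Gaussian observation of precision $s$. Assume that $d^{-1}\sum_im_i(s)$ has a continuous limit $\bar e_2(s)$. Set
$$\Gamma=\inf\{\gamma=1+s_1+s_2:\ s_k\ge0,\ \gamma\,\bar e_k(s_k)\ge1\ \text{ for }k=1,2\}.$$
If the functions $\varphi_k(s)=1/\bar e_k(s)-1-s$ are nonnegative and nondecreasing, then $\Gamma$ is the limit of $1+s_1+s_2$ under the iteration $s_2\leftarrow\varphi_1(s_1)$, $s_1\leftarrow\varphi_2(s_2)$ started at zero. This iteration is the *state evolution* of vector approximate message passing (VAMP; Rangan et al., 2019).

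A linear model $y=Ax+\mathcal N(0,\sigma_y^2I)$ with $A^\top A/\sigma_y^2=V^\top\mathrm{diag}(\lambda_i)V$ is entrywise after a rotation of $y$. If the empirical law of the $\lambda_i$ converges to $\nu\ne\delta_0$ on $[0,\infty]$, then $\bar e_2(s)=\int(1+s+\lambda)^{-1}d\nu(\lambda)$.

**Corollary 1.** Consider entrywise measurements and let $\eta>0$.

(a) Given a pilot with fixed $\tau$, there is a data step for which Algorithm 1 achieves $\|z-x\|^2/d\le1/\Gamma+\eta$ with probability at least $1-\eta$, for all large $d$. The number of calls does not depend on $d$.

(b) For linear measurements, the same holds **without a pilot**, using a least-squares data step.

The proof is in Appendix D.

### 4.3 Optimality

Call $(s_1,s_2)\in[0,\infty)^2$ a *barrier* of height $\gamma=1+s_1+s_2$ if
$$\gamma\,\bar e_2(s_2)>1\qquad\text{and}\qquad(1+s+s_2)\,\bar e_1(s)>1\quad\text{for all }s\in[0,s_1].$$
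When $\varphi_1$ is nondecreasing, these are the strict versions of the inequalities defining $\Gamma$. Call the fixed point *nondegenerate* if $\Gamma$ is the infimum of the barrier heights.

**Theorem 3.** Consider entrywise measurements, a continuous curve $\bar e_1>0$ and a barrier of height $\gamma$. There are $c,\kappa>0$ and a random pair $(x,D_1)$ with error curve $\bar e_1$ such that the following holds. Let any algorithm receive $V$, $y$ and a pilot $x+\kappa^{-1/2}n$, and make at most $e^{cd}$ adaptive calls to $D_1$. Then its output $\hat x$ satisfies $\|\hat x-x\|^2/d>1/\gamma$ with probability tending to one.

The proof is in Appendix E. At a nondegenerate fixed point, $1/\Gamma$ is thus exactly the best error that can be guaranteed from the error curve with subexponentially many calls.

**Example.** Suppose the denoiser has squared error at most $\alpha d\sigma^2$ at every noise level, with $0<\alpha<1$. Returning zero when $s<\alpha$ gives $\bar e_1(s)=\min\{1,\alpha/s\}$. For linear measurements define, with $\sup\emptyset=0$,
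$$E_\star=\sup\Big\{E>0:\int\frac{d\nu(\lambda)}{1-\alpha+E\lambda}\ge1\Big\}.$$
The first constraint defining $\Gamma$ gives $1+s_2\ge(1-\alpha)\gamma$, and the second then gives $1/\Gamma\le E_\star$. Conversely, if $E<E_\star\le1-\alpha$, taking $\gamma=1/E$ and $s_1$ just below $\alpha\gamma$ produces a barrier. So whenever $E_\star\le1-\alpha$, it is the exact worst-case error for the spectrum $\nu$.

## 5 Related Works

Most PnP theory concerns convergence under conditions on the denoiser (Chan et al., 2017; Ryu et al., 2019; Shrestha and Fu, 2026; Park et al., 2026). With learned scores, posterior sampling is cryptographically hard in general (Gupta et al., 2024). It is tractable for strongly log-concave priors with $L^4$-accurate scores (Xun et al., 2025).

The closest work is on message passing. Metzler et al. (2016) proposed using state evolution with generic denoisers. Ma and Ping (2017), Rangan et al. (2019) and Takeuchi (2020) developed the rotationally invariant theory, and Fletcher et al. (2016) related it to ADMM. Proofs for non-separable denoisers assume uniform Lipschitz bounds (Fletcher et al., 2018; Berthier et al., 2020), as does the dimension-free coupling of Reeves (2025) for Gaussian matrices. Ranasinghe et al. (2026) and Liu et al. (2026) treat discontinuous denoisers, the latter through bounded variation and a distributional Stein lemma. Here no derivative is used, and Theorem 1 controls every Borel set.

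Several ingredients are borrowed. Optimally combining past messages comes from long-memory message passing (Takeuchi, 2022; Liu et al., 2022). Orthogonalizing iterates appears in Montanari and Wu (2022), and conditioning on past matrix products goes back to Bolthausen (2014). Reusing held-out data by counting transcripts follows Dwork et al. (2015). Oracles that respond only to informed queries appear in Xun and Price (2026).

## 6 Conclusion

For a randomly oriented operator, the corrected dual update of ADMM is what keeps the denoiser's input Gaussian. The denoiser's error on Gaussian noise then yields a recovery guarantee that is optimal in the black-box sense.

**Limitations.** The constants are dimension-free but very large, and we report no experiments. Nonlinear problems require a pilot.

The results do not cover a fixed mask or blur, and some restriction of this kind is necessary. Suppose we observe the first half of $x\sim\mathcal N(0,I)$, and let a prime denote the second half of a vector. Consider the denoiser that returns $x$ if $\langle v',x'\rangle>d^{1/4}\|v'\|$ and $0$ otherwise. Its error per coordinate vanishes at every fixed $s>0$. Yet a query independent of $x'$ gets a nonzero answer with probability at most $e^{-\sqrt d/2}$.

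## References

- R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- S. Chan, X. Wang, O. Elgendy. Plug-and-play ADMM for image restoration. *IEEE Trans. Comput. Imaging*, 2017.
- C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- A. Fletcher, M. Sahraee-Ardakan, S. Rangan, P. Schniter. Expectation consistent approximate inference: generalizations and convergence. *ISIT*, 2016.
- A. Fletcher, P. Pandit, S. Rangan, S. Sarkar, P. Schniter. Plug-in estimation in high-dimensional linear inverse problems. *NeurIPS*, 2018.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
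- L. Liu, S. Huang, B. Kurkoski. Sufficient statistic memory approximate message passing. *ISIT*, 2022.
- S. X. Liu, T. Adhikari, P. Pandit. Precise asymptotics of non-convex M-estimators. arXiv:2611.30798, 2026.
- J. Ma, L. Ping. Orthogonal AMP. *IEEE Access*, 2017.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- C. Metzler, A. Maleki, R. Baraniuk. From denoising to compressed sensing. *IEEE Trans. Inf. Theory*, 2016.
- A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. Preprint, 2022.
- C. Y. Park et al. Stochastic generative plug-and-play priors. arXiv:2604.03603, 2026.
- K. R. R. Ranasinghe, T. Takahashi, G. T. F. de Abreu. On the state evolution of approximate message passing with discontinuous denoisers. arXiv:2610.08256, 2026.
- S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.
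- G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. Preprint, 2025.
- D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.
- E. Ryu et al. Plug-and-play methods provably converge with properly trained denoisers. *ICML*, 2019.
- R. Shrestha, X. Fu. Taming score-based denoisers in ADMM: a convergent plug-and-play framework. arXiv:2603.10281, 2026.
- K. Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. *IEEE Trans. Inf. Theory*, 2020.
- K. Takeuchi. On the convergence of orthogonal/vector AMP: long-memory message-passing strategy. *IEEE Trans. Inf. Theory*, 2022.
- Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS*, 2025.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

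## Appendix A. Preliminaries

We use three classical results.

- **Reverse hypercontractivity** (Borell, 1982). Let $f\ge0$ and $T_\rho f(v)=\mathbb Ef(\rho v+\sqrt{1-\rho^2}\,n)$. If $b\le a<1$ and $\rho^2\le(1-a)/(1-b)$, then $\|T_\rho f\|_b\ge\|f\|_a$ under the standard Gaussian measure.
- **Time change** (Revuz and Yor, 1999, Ch. V). Let $M$ be a continuous martingale in $\mathbb R^d$ with $M(0)=0$, $\langle M^i,M^j\rangle=\delta_{ij}A$ and $A(\infty)=\infty$. Then $M=B\circ A$ for a standard Brownian motion $B$.
- **Concentration on $SO(m)$** (Meckes, 2019, Ch. 5). A function that is $L$-Lipschitz in Frobenius norm is sub-Gaussian under Haar measure, with variance proxy $O(L^2/m)$.

For $f:\mathbb R^d\to[0,1]$, applying Cauchy–Schwarz to the Gaussian likelihood ratio gives
$$\mathbb Ef(r+\sigma n)\le e^{\|r-r'\|^2/(2\sigma^2)}\sqrt{\mathbb Ef(r'+\sigma n)} . \tag{2}$$

The next lemma handles adaptively chosen noise levels.

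**Lemma 1.** Let $W$ be a standard Brownian motion, $f:\mathbb R^d\to[0,1]$, and $\mu=\mathbb Ef(\ell^{-1/2}n)$. For $0\le u\le u_1=1/((1+\varepsilon)\ell)$, put
$$H(u)=\mathbb E_nf\big(W(u)+(1/\ell-u)^{1/2}n\big).$$
Then, with $a=\varepsilon/(2+\varepsilon)$,
$$\mathbb E\sup_u\sqrt{H(u)}\le2\sqrt\mu,\qquad\Pr\big(\inf_uH(u)\le\delta\big)\le\delta^a/\mu .$$

*Proof.* $H$ is a continuous martingale with mean $\mu$. Doob's inequality gives $\Pr(\sup\sqrt H>r)\le\min\{1,\mu/r^2\}$. Integrating over $r$ proves the first claim.

For the second, assume $\mu>0$. Apply reverse hypercontractivity to $f(\ell^{-1/2}\,\cdot)$ with $b=-a$ and $\rho^2=\ell u_1=(1-a)/(1+a)$. This gives
$$\mathbb EH(u_1)^{-a}\le1/\mathbb Ef(\ell^{-1/2}n)^a\le1/\mu .$$
Now apply Doob's inequality to the submartingale $H^{-a}$. ∎

## Appendix B. Proof of Theorem 1

We condition on $(Vx,y)$. The constants $K_j$ and those in $O(\cdot)$ depend only on $(\varepsilon,\beta,\tau,\mathcal S)$, and **not on $N$**. The dimension is taken large enough throughout.

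### B.1 Reference runs

The pilot may carry information about $V$, so we first remove it from the analysis. Fix an integer $C$ and let $\Omega=\{-C,\dots,C\}^{T+1}$.

For $\omega=(\omega_0,\dots,\omega_T)\in\Omega$, the *reference run* $\omega$ uses the same internal randomness as Algorithm 1, with two changes. It selects $w_t$ by maximizing $|\langle b_i,x\rangle|+U_i$, and it sets
$$Q_0=\sqrt d\,\big(\lfloor\|x\|^2/\sqrt d\rfloor+\omega_0\big),\qquad c_t=\lfloor\langle w_t,x\rangle\rfloor+\omega_t .$$

**Lemma 2.** For some $C=C(T,\beta,\tau)$, Algorithm 1 coincides with a reference run with probability at least $1-\beta/3$.

*Proof.* Given $V$, $y$ and the internal randomness, all reference runs are fixed. By Assumption 2, except with probability
$$\frac{\tau^2}{(C-1)^2}+4T(2C+1)^{T+1}e^{-(C-1)^2/\tau^2},$$
we have $|q-\|x\|^2|\le(C-1)\sqrt d$, and $|\langle w_t,p-x\rangle|\le C-1$ for every selected vector of every reference run. Choose $C$ so that this probability is at most $\beta/6$.

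There are at most $TN|\Omega|$ candidates $b_i$ in all reference runs. With probability $1-o(1)$ as $d\to\infty$, all of them satisfy $|\langle b_i,p-x\rangle|\le d^{1/8}$. Two selection scores in one step of a reference run are within $2d^{1/8}$ with probability at most $4d^{-1/8}$. So with probability $1-o(1)$, no two are that close.

On these events, using $p$ instead of $x$ changes no selection. By induction on $t$, Algorithm 1 is the reference run with
$$\omega_0=\lfloor q/\sqrt d\rfloor-\lfloor\|x\|^2/\sqrt d\rfloor,\qquad\omega_t=\lfloor\langle w_t,p\rangle\rfloor-\lfloor\langle w_t,x\rangle\rfloor .\qquad∎$$

### B.2 The dual update

Fix a reference run, and let $z_t$ be the value of $z$ after step $t$. Put
$$\xi_t=\langle w_t,x\rangle,\qquad r_t=x-\sum_{j\le t}\xi_jw_j,\qquad P_t=\|r_t\|^2=\|x\|^2-\sum_{j\le t}\xi_j^2 .$$
Since $|c_t-\xi_t|\le C+1$ and $|\xi_t|\le\sqrt{2d}$,
$$Q_t=P_t+O(\sqrt d),\qquad z_t=x-r_t+O(1),\qquad\|z_t-x\|^2=Q_t+O(\sqrt d). \tag{3}$$

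Suppose the run does not stop at step $t$. Then $P_t,P_{t-1},Q_t,Q_{t-1}$ all lie in $[\varepsilon d/2,3d]$. Let $E_t=\mathrm{span}(x,w_1,\dots,w_{t-1})$, which has dimension $t$. Since $\langle w_t,r_{t-1}\rangle=\xi_t$, there is a unit vector $\theta_t\perp E_t$ such that
$$w_t=\frac{\xi_t}{P_{t-1}}\,r_{t-1}+\mathrm{sign}(c_t)\sqrt{\frac{P_t}{P_{t-1}}}\;\theta_t , \tag{4}$$
where $\mathrm{sign}(0)=1$.

**Lemma 3.** At such a step, $s_{k'}$ increases by $\Delta_t=\gamma_t-\gamma_{t-1}\in[0,1/\varepsilon]$, and $h_{k'}$ increases by
$$\Delta_t\,x+\sqrt{\Delta_t\,d}\;\theta_t+O(1).$$

*Proof.* The algorithm maintains $s_1+s_2=\gamma_t-\gamma_0$ and $h_1+h_2=\gamma_tz_t$, and step $t$ leaves $(s_k,h_k)$ unchanged. The increments are therefore $\Delta_t$ and $\Delta_tz_{t-1}+\gamma_tc_tw_t$. Moreover,
$$\Delta_t=\frac{d\,c_t^2}{Q_tQ_{t-1}}=\frac{\gamma_tc_t^2}{Q_{t-1}} .$$
By (3),
$$\frac{\gamma_tc_t\xi_t}{P_{t-1}}=\Delta_t+O(d^{-1/2}),\qquad\gamma_t|c_t|\sqrt{\frac{P_t}{P_{t-1}}}=\frac{d\,|c_t|}{\sqrt{Q_tQ_{t-1}}}+O(1)=\sqrt{\Delta_td}+O(1).$$
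Substitute (4) and use $\|r_{t-1}\|=O(\sqrt d)$. The increment of $h_{k'}$ becomes
$$\Delta_t(x-r_{t-1})+\Delta_tr_{t-1}+\sqrt{\Delta_td}\,\theta_t+O(1).\qquad∎$$

### B.3 The Brownian motion

**Lemma 4.** For each reference run and each $k$, there is a standard Brownian motion $W$, on an extended space, with the following property. At every step $t$ that calls $D_k$ with $\ell>0$,
$$\big\|V_kh_k/s_k-V_kx-W(1/s_k)\big\|\le R_t .$$
Here $R_t$ is nondecreasing and $\mathbb ER_T=O(1)$. Both $R_t$ and $W(1/s_k)$ are determined before the randomness of step $t$ is drawn.

*Proof.* **Conditioning.** Record each auxiliary Gaussian vector in the coordinates of the active block, that is, multiplied by $V_k$. The recorded vectors are still independent standard Gaussians, independent of $V$.

Let $\mathcal F_t$ be generated by the pairs $(w_j,Vw_j)$, $j\le t$, and the recorded internal randomness through step $t$. Let $\mathcal F_t^-$ be generated by $\mathcal F_{t-1}$ and the recorded randomness of step $t$.

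For the active block $k$, the vector $V_kh_k$ is $\mathcal F_{t-1}$-measurable. The call and the selection can both be carried out in that block's coordinates, because $\langle b_i,x\rangle=\langle V_kb_i,V_kx\rangle$. So $V_kw_t$, $V_k\theta_t$, $\Delta_t$ and the decision to stop are $\mathcal F_t^-$-measurable.

By induction, given $\mathcal F_t^-$, the matrix $V$ is uniform among orthogonal matrices with the recorded action on $E_t$. This holds initially by Assumption 1. Each later step reveals only the image or preimage of one vector that is already determined. It follows that $V_{k'}\theta_t$ is conditionally uniform on the unit sphere of $(V_{k'}E_t)^\perp$.

**Gaussian increments.** Let $\Pi_t$ be the projection onto $V_{k'}E_t$. Draw independently a chi variable $\chi_t$ with $d-t$ degrees of freedom and $\zeta_t\sim\mathcal N(0,I)$, and add them to $\mathcal F_t$. Then
$$g_t=\chi_tV_{k'}\theta_t+\Pi_t\zeta_t$$
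is standard Gaussian and independent of $\mathcal F_t^-$. Its discrepancy $\delta_t=\|g_t-\sqrt d\,V_{k'}\theta_t\|$ satisfies
$$\mathbb E\delta_t^2\le\mathbb E(\chi_t^2-d)^2/d+t\le t+3\qquad(d\ge T^2).$$
From a stopping step onward, set $\Delta_t=\delta_t=0$ and take $g_t$ fresh.

Now fix $k$. Put $a_j=\Delta_j$ if the other block is active at step $j$, and $a_j=0$ otherwise. By Lemma 3, at the start of step $t$,
$$s_k=\sum_{j<t}a_j,\qquad V_kh_k=s_kV_kx+\sum_{j<t}\sqrt{a_j}\,g_j+O\Big(1+\sum_{j<t}\delta_j\Big). \tag{5}$$

**Embedding.** Using independent Brownian bridges, build a Brownian motion whose increment on $[j-1,j]$ is $g_j$. Reveal $\mathcal F_j^-$ at time $j-1$. Integrate against this motion the predictable process equal to $\sqrt{a_j}$ on $(j-1,j]$ and to $1$ after time $T$. The time-change theorem gives a Brownian motion $B$ with $\sum_{j<t}\sqrt{a_j}\,g_j=B(s_k)$ for all $t$.

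By time inversion, $W(u)=uB(1/u)$ is a Brownian motion, and $W(1/s_k)=B(s_k)/s_k$. Divide (5) by $s_k\ge\min\mathcal S$, and take $R_t$ to be a constant multiple of $1+\sum_{j<t}\delta_j$. ∎

### B.4 Main proof

By Markov's inequality, there is $K_1$ such that the event
$$\mathcal E=\{R_T\le K_1\text{ for both blocks and all }\omega\in\Omega\}$$
has probability at least $1-\beta/3$. Together with Lemmas 2 and 4, this proves (a), using $|\Omega|$ Brownian motions.

For (b), fix $\omega$, $k$, $\ell\in\mathcal S$ and $f:\mathbb R^d\to[0,1]$. Let $H$ and $\mu$ be as in Lemma 1. At a step that calls $D_k(\cdot,\ell)$, we have $1/s_k\le u_1$, and the added noise has variance at least $\varepsilon/((1+\varepsilon)\ell)$. On $\{R_t\le K_1\}$, applying (2) in both directions gives
$$K_2^{-2}H(1/s_k)^2\le\mathbb E\big[f(V_k(v_i-x))\mid\mathcal F_{t-1}\big]\le K_2\sqrt{H(1/s_k)} . \tag{6}$$

Take $f$ to be the indicator of $E-V_kx$. By Lemma 1, the probability that this query is made, $\mathcal E$ holds and $V_kv_i\in E$ is at most $2K_2\sqrt\mu$. Sum over $i$, $t$ and $\omega$. Adding the failure probabilities of $\mathcal E$ and Lemma 2 proves (b). ∎

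## Appendix C. Proof of Theorem 2

Say that a call to $D_k(\cdot,\ell)$ is *good* if its squared error is at most $d\,e_k(\ell)$.

**Every step contains a good call.** Fix $\omega$, $k$ and $\ell>0$. Let $f(v)$ be the probability that a call with input $x+V_k^\top v$ is good. Given $(Vx,y)$, this function is deterministic, and its Gaussian mean is $\mu\ge\pi$.

By Lemma 1, $\inf H>\delta$ except with probability $\delta^a/\pi$. The $N$ calls of a step are conditionally independent. By (6), the probability that all of them fail while $H(1/s_k)>\delta$ and $R_t\le K_1$ is at most $(1-\delta^2/K_2^2)^N$. At level $\ell=0$, all of them fail with probability at most $(1-\pi)^N$.

Hence the probability that $\mathcal E$ holds and some step of some reference run has no good call is at most
$$|\Omega|\Big(2|\mathcal S|\,\delta^a/\pi+T(1-\delta^2/K_2^2)^N+T(1-\pi)^N\Big).$$
Neither $\Omega$ nor $K_2$ depends on $N$. Choose $\delta$, and then $N_0$, to make this at most $\beta/3$.

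For $N=1$, apply instead the upper bound in (6) to $1-f$. The same probability is then $O(\sqrt{1-\pi})$, which is at most $\beta/3$ when $\pi$ is close enough to one.

In either case, with probability at least $1-\beta$, Algorithm 1 equals a reference run that has a good call at every step. We work on this event.

**Progress in one step.** Let call $i$ of step $t$ be good. Its output lies in $\mathrm{span}(w_1,\dots,w_{t-1},b_i)$, so
$$P_{t-1}-\langle b_i,x\rangle^2\le d\,e_k(\ell).$$
The selection rule gives $|\xi_t|\ge|\langle b_i,x\rangle|-d^{1/4}$. By (3), $Q_t\le d\,e_k(\ell)+O(d^{3/4})$. If the run does not stop at this step, then
$$\gamma_t\,e_k(\ell(s_k))\ge1-O(d^{-1/4}). \tag{7}$$

**Conclusion.** If the run stops, (3) gives $\|z-x\|^2\le2\varepsilon d$.

Otherwise $1/3\le\gamma_1\le\dots\le\gamma_T<1/\varepsilon$. By the choice of $T$, some $t\ge2$ has $\gamma_t\le(1+\varepsilon)\gamma_{t-1}$. Let $(s_1,s_2)$ be the state after step $t-1$. A step leaves the active block's precision unchanged, so these are the precisions used at steps $t-1$ and $t$. Applying (7) at both steps,
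$$(1+\varepsilon)\,\gamma_{t-1}\,e_k(\ell(s_k))\ge1-O(d^{-1/4}),\qquad k=1,2 .$$

Put $\gamma=d/\|x\|^2+s_1+s_2$, so that $\gamma=\gamma_{t-1}+O(d^{-1/2})$. For large $d$ the constraints defining $\Gamma_\varepsilon$ hold, and so $\gamma\ge\Gamma_\varepsilon$. Finally,
$$\|z_T-x\|^2\le Q_{t-1}+O(\sqrt d)\le d/\Gamma_\varepsilon+\varepsilon d .\qquad∎$$

## Appendix D. Proof of Corollary 1

**Passage to the limit.** Take $\mathcal S=\{\varepsilon,2\varepsilon,\dots\}\cap(0,1/\varepsilon]$. Below we construct data steps whose mean squared error per coordinate, given $(Vx,y)$, is at most $\bar e_2(\ell)+\varepsilon$ on $\mathcal S\cup\{0\}$ with probability tending to one. Theorem 2 then applies with $e_k=(1+\varepsilon)(\bar e_k+\varepsilon)$ and $\pi=\varepsilon/(1+\varepsilon)$.

We claim that $\liminf_{\varepsilon\to0}\liminf_{d\to\infty}\Gamma_\varepsilon\ge\Gamma$ whenever $\|x\|^2/d\to1$. If not, there is a bounded sequence of feasible pairs whose values of $\gamma$ stay below a number smaller than $\Gamma$. Since $\ell(s)\to s$ locally uniformly and the $\bar e_k$ are continuous, any limit point is feasible for $\Gamma$. This is a contradiction. It therefore suffices to take $\varepsilon$ small and $\beta=\eta/2$.

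**Part (a).** Let $[\cdot]_M$ denote clipping to $[-M,M]$. Let $F_i$ be the clipped posterior mean of $G$ in the scalar problem defining $m_i$. Then $\mathbb E(F_i-[G]_M)^2\le m_i$.

The vector $Vx$ is uniform on a sphere of radius $(1+o(1))\sqrt d$. The density of any two of its coordinates therefore converges in $L^1$ to the standard Gaussian density. The losses $\mathbb E_n(F_i-[(Vx)_i]_M)^2$ are bounded, so Chebyshev's inequality shows that their average is at most $\bar e_2+o_P(1)$. Also,
$$d^{-1}\|Vx-[Vx]_M\|^2\to\mathbb E(G-[G]_M)^2$$
in probability. The triangle inequality, with $M$ large, gives the required bound.

**Part (b).** Write the data as $y_i=(Vx)_i+\mathcal N(0,1/\lambda_i)$ for $\lambda_i>0$. Fix $\theta>0$ with $\nu((\theta,\infty])>0$, and fix $\kappa>0$ smaller than both this mass and $\varepsilon/3$.

Hold out a set $I$ of $m=\lceil\kappa d\rceil$ indices with $\lambda_i>\theta$, and add noise to them so that their precision is $\theta$. Let $L=\{i\notin I:\lambda_i>\kappa\}$, and let $J\supseteq I$ be the complement of $L$.

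For $i\in L$, put $\sigma_i^2=1/\kappa-1/\lambda_i$, draw $\zeta_i\sim\mathcal N(0,1)$, and set
$$p'_i=y_i+\sigma_i\zeta_i,\qquad\tilde y_i=y_i-\frac{\zeta_i}{\lambda_i\sigma_i}.$$
These are conditionally independent observations of $(Vx)_i$, with precisions $\kappa$ and $\tilde\lambda_i=\lambda_i-\kappa$. Put $\tilde\lambda_i=0$ on $J$.

*Data step.* Use
$$F_i(v,s)=\frac{\tilde\lambda_i\tilde y_i+sv_i}{1+s+\tilde\lambda_i},$$
read as $\tilde y_i$ when $\tilde\lambda_i=\infty$. By Chebyshev's inequality, its conditional mean squared error per coordinate is
$$d^{-1}\sum_i(1+s+\tilde\lambda_i)^{-1}+o_P(1)\le\bar e_2(s)+2\kappa+o_P(1).$$

*Pilot.* Put $p'_i=(|J|/m)\,y_i$ on $I$ and $p_i'=0$ on $J\setminus I$. Define
$$p=V^\top p',\qquad q=\sum_{i\in L}\big((p_i')^2-1/\kappa\big)+\frac{|J|}m\sum_{i\in I}\big(y_i^2-1/\theta\big).$$

We may represent $V=(\mathrm{Id}_L\oplus O)\tilde V$, with $\tilde V$ and $O$ independent and Haar on $O(d)$ and $O(|J|)$. On the coordinates in $J$, the map $F$ is a multiple of the identity. Hence $\tilde y$ and $D_2$ do not depend on $O$, and Assumption 1 holds for $(\tilde V,\tilde y)$.

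To check Assumption 2, condition on $(\tilde V,\tilde y)$ and let $b=(\tilde Vx)_J$. On $L$, the vector $\tilde V(p-x)$ is Gaussian with covariance $\kappa^{-1}\mathrm{Id}$. On $J$, with $\Pi_I$ the coordinate projection, it equals
$$\frac{|J|}m\,O^\top\Pi_I\big(Ob+\theta^{-1/2}n_J\big)-b .$$
This has mean zero, because $\mathbb E\,O^\top\Pi_IO=(m/|J|)\,\mathrm{Id}$.

For $\|w\|\le1$, the map $O\mapsto\langle w,O^\top\Pi_IOb\rangle$ is $2\|b\|$-Lipschitz. It is unchanged when a row of $O$ changes sign, so concentration on $SO(|J|)$ applies. Since $\|b\|^2\le2d$, $|J|\ge\kappa d$ and $|J|/m\le1/\kappa$, every unit marginal of $p-x$ is sub-Gaussian with a dimension-free constant.

Similarly, $q$ is unbiased for $\|x\|^2$. The map $O\mapsto\|\Pi_IOb\|^2$ is $2\|b\|^2$-Lipschitz and so has variance $O(d)$. The Gaussian terms in $q$ also have variance $O(d)$. Thus Assumption 2 holds with $\tau=\tau(\kappa,\theta)$. ∎

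## Appendix E. Proof of Theorem 3

By continuity, choose $\kappa>0$ and $E_0$ with $1/\gamma<E_0<\bar e_2(s_2+\kappa)$. Draw $x\sim\mathcal N(0,I)$, and put $h_0=s_2x+\sqrt{s_2}\,n_0$. Define
$$\Lambda(v,s)=\frac{h_0+sv}{1+s_2+s},\qquad D_1(v,s)=\begin{cases}x,&\|\Lambda(v,s)-x\|^2\le E_0d,\\ \Lambda(v,s),&\text{otherwise.}\end{cases}$$

**Error curve.** For $v=x+s^{-1/2}n$,
$$\Lambda(v,s)-x=\frac{\sqrt{s_2}\,n_0+\sqrt s\,n-x}{1+s_2+s}.$$
So $\|\Lambda(v,s)-x\|^2/d\to1/(1+s_2+s)$ in $L^2$. For $s\le s_1$, this limit is below $\bar e_1(s)$ by the barrier condition. For $s>s_1$, it is below $E_0$, so the mean squared error per coordinate of $D_1$ tends to zero. Hence $(x,D_1)$ has error curve $\bar e_1$.

**Guesses made without the denoiser fail.** Let $\mathcal D$ consist of $V$, $y$, the pilot, $h_0$ and the algorithm's random seed. Given $\mathcal D$, the coordinates $X_i=(Vx)_i$ are independent. Each has been observed through its channel and through Gaussian noise of total precision $s_2+\kappa$.

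The variables $\mathrm{Var}([X_i]_M\mid\mathcal D)$ are independent and bounded. As $M\to\infty$, their means approach $m_i(s_2+\kappa)$ uniformly in $i$. So there are $M$ and $\eta>0$ such that, with probability tending to one,
$$\sum_i\mathrm{Var}([X_i]_M\mid\mathcal D)\ge(E_0+\eta)d .$$

For any $\mathcal D$-measurable vector $b$, we have $\|b-x\|^2\ge\sum_i([(Vb)_i]_M-[X_i]_M)^2$. On the event above, Hoeffding's inequality gives
$$\Pr\big(\|b-x\|^2\le E_0d\mid\mathcal D\big)\le e^{-\eta^2d/(8M^4)} . \tag{8}$$

**Adaptive calls.** Run the algorithm with $\Lambda$ in place of $D_1$. Every answer it receives, and its output, is then $\mathcal D$-measurable. Take $c=\eta^2/(16M^4)$. By (8) and a union bound, with probability tending to one, none of these vectors is within $\sqrt{E_0d}$ of $x$.

On that event $D_1$ agrees with $\Lambda$ at every query, so the true run is identical. Its error per coordinate exceeds $E_0>1/\gamma$. ∎
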